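\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ps}{\geq_{\mathcal{PS}}}
\newcommand{\pss}{>_{\mathcal{PS}}}
\newcommand{\xps}{\times_{\mathcal{PS}}}
\newcommand{\nps}{\ngeq_{\mathcal{PS}}}

\title{Comparing the Manipulability of $k$-Approval and of $k$-Borda Rules: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the order of Pathak and S\"onmez, one voting rule is at least as manipulable as another if it can be manipulated at every profile where the other can. Teplova and Ianovski determined this order within the $k$-approval family and within the truncated Borda family, for $n\geq2$ voters, $m\geq3$ candidates, $1\leq k\leq m-1$, and lexicographic tie-breaking. Distinct members of a family are incomparable, except that with two voters the $k$-Borda rules with $k\leq m-2$ become strictly more manipulable as $k$ grows. We give a short, self-contained proof of the whole classification. It uses seven constructions in place of fourteen, needs no normal form for strategic votes, and derives the two-voter hierarchy from Pareto efficiency and an inclusion of option sets. It also covers two ranges of parameters where the original constructions do not work as written.
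\end{abstract}

\section{Introduction}

A voting rule is meant to aggregate preferences, but it only ever sees ballots. By the theorem of \citet{Gibbard} and \citet{Satterthwaite}, every non-dictatorial rule with at least three possible outcomes sometimes rewards a voter for making the two differ. A designer can therefore only ask which rules do so less than others.

One may answer by counting the manipulable profiles \citep{Nitzan,Kelly}, or by measuring how hard a strategic vote is to compute \citep{BTT}. The first answer depends on a distribution over profiles, and the second on the voters' computational resources. Working in school choice, \citet{PS} proposed a comparison that depends on neither: order mechanisms by inclusion of their sets of manipulable profiles. \citet{AM} compared generalized median voter schemes by a related criterion, stated for individual preferences rather than profiles.

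\citet{TI}, henceforth TI, applied the order of Pathak and S\"onmez to the $k$-approval rules $\alpha_k$ and the truncated Borda rules $\beta_k$, with lexicographic tie-breaking. For $n\geq 2$ voters, $m$ candidates, and $1\leq i<j\leq m-1$, their classification is as follows.
\begin{enumerate}
\item The rules $\alpha_i$ and $\alpha_j$ are incomparable.
\item If $n=2$ and $j\leq m-2$, then $\beta_j$ is strictly more manipulable than $\beta_i$.
\item Otherwise, $\beta_i$ and $\beta_j$ are incomparable.
\end{enumerate}
Their proof, the only one we know of, uses fourteen families of profiles, many distinguished by the parity of $n$. It also needs a normal form for strategic votes and, for the second claim, a case analysis of how the winner changes from $\beta_k$ to $\beta_{k+1}$.

\subsection{Our contribution}

We prove all three claims with seven constructions and no normal form. The savings have three sources. For approval with $i\geq2$, a pigeonhole argument makes a single construction serve for all $n$ and $m$. For Borda, we compute with at most four ballots and let the tie-breaking order absorb the parity of $n$. For the hierarchy, we observe that the set of outcomes a voter can obtain grows with $k$, after which Pareto efficiency replaces the case analysis.

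The proof also closes two gaps in the arXiv version of TI, whose numbering we use. The second case of their Lemma~4 lists $i-(m-j)$ members of a set of $j-i$ candidates, so its profile is undefined when $m<2i$. In their Lemma~8 with $n=3$ and $i\geq2$, the proposed manipulation fails: its beneficiary has at most $i$ points, while a rival gets $2i-1$ from the other two voters. Both statements are nevertheless true, by Lemmas~\ref{lem:approval}, \ref{lem:lead} and~\ref{lem:three} below.

We keep several of TI's ideas. The profiles in our Proposition~\ref{prop:aij}, Lemma~\ref{lem:plurality}, Proposition~\ref{prop:bij} and Lemma~\ref{lem:lead} are modifications of those in their Proposition~1 and Lemmas~3, 6 and~8 respectively. The profile in our Proposition~\ref{prop:borda} is that of their Proposition~2. Answering a ballot with its reverse is a standard device which they also use, as is adding pairs of voters who cancel out. Option sets are a classical tool; see \citet{BP}.

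\section{Preliminaries}

There are $n$ voters and $m$ candidates. A \emph{ballot} is a linear order of the candidates, written from best to worst. A \emph{profile} consists of one ballot per voter, and a \emph{voting rule} maps profiles to candidates.

Ties are broken by a fixed priority order. As in TI, capital letters display this order: earlier letters have priority, and within a letter, smaller subscripts do. Lower case letters carry no such information. An increasing list such as $C_1\dots C_0$ is empty.

\begin{definition}
Under \emph{$k$-approval}, $\alpha_k$, a ballot gives one point to each of its top $k$ candidates, whom it is said to approve. Under \emph{$k$-Borda}, $\beta_k$, it gives $\max(0,k+1-p)$ points to the candidate in position $p$. One candidate \emph{beats} another if it has more points, or equally many points and priority. The winner is the candidate that beats all the others.
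\end{definition}

\begin{definition}[\citealp{PS}]
A rule is \emph{manipulable} at a profile $P$ if some voter, by changing only his own ballot, can obtain a winner that he ranks higher in $P$ than the winner at $P$. We write $f\ps g$ if $f$ is manipulable at every profile where $g$ is. We write $f\pss g$ if $f\ps g$ but $g\nps f$, and $f\xps g$ if $f\nps g$ and $g\nps f$.
\end{definition}

Throughout the paper,
\[
n\geq2\qquad\text{and}\qquad 1\leq i<j\leq m-1.
\]
In particular $m\geq3$, and last place never earns a point. These bounds are implicit in TI and exclude only degenerate cases: with one voter no $\beta_k$ is manipulable, $\alpha_m$ is constant, and $\beta_m=\beta_{m-1}$.

\section{The $k$-Approval Family}

The goal of this section is Theorem~\ref{thm:approval}, that $\alpha_i\xps\alpha_j$. For one direction a unanimous profile is enough.

\begin{proposition}\label{prop:aij}
For all $n\geq2$: $\alpha_i\nps\alpha_j$.
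\end{proposition}
\begin{proof}
Give every voter the ballot $B\,C_1\dots C_{i-1}\,A\,C_i\dots C_{m-2}$. Under $\alpha_i$ the common favourite $B$ wins, so nobody can gain. Under $\alpha_j$ the winner is $A$, and any voter can elect $B$ by moving $A$ to last place.
\end{proof}

\begin{lemma}\label{lem:plurality}
For all $n\geq2$: if $i=1$, then $\alpha_j\nps\alpha_i$.
\end{lemma}
\begin{proof}
Let $(x,y)=(A,B)$ if $n$ is even and $(x,y)=(B,A)$ if $n$ is odd.
\[
\begin{array}{|c|l|}
\hline
\lfloor n/2\rfloor\text{ voters} & y\ x\ C_{m-2}\dots C_1\\
\hline
\lceil n/2\rceil-1\text{ voters} & x\ C_1\dots C_{m-2}\ y\\
\hline
1\text{ voter} & C_1\ x\ C_2\dots C_{m-2}\ y\\
\hline
\end{array}
\]

Under $\alpha_1$ the winner is $y$, but one more point would elect $x$. The last voter gains by supplying it.

Under $\alpha_j$, $x$ wins with $n$ points, and keeps at least $n-1$ after any one ballot is changed. A voter who prefers a candidate to $x$ already approves it, so cannot raise its score. That candidate is $C_1$ or $y$. The former has at most $n-1$ points and loses a tie to $x$. The latter has $\lfloor n/2\rfloor$, which is less than $n-1$ unless $n=2$, and then $x$ has priority. So nobody can gain.
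\end{proof}

\begin{lemma}\label{lem:approval}
For all $n\geq2$: if $i\geq2$, then $\alpha_j\nps\alpha_i$.
\end{lemma}
\begin{proof}
The last voter will have one of two ballots, $U$ or $V$.
\[
\begin{array}{|c|l|}
\hline
n-1\text{ voters} & B\ A\ C_1\dots C_{m-i-2}\ D_1\dots D_i\\
\hline\hline
U & D_1\ D_2\dots D_i\ B\ C_1\dots C_{m-i-2}\ A\\
\hline
V & D_1\ B\ D_2\dots D_i\ C_1\dots C_{m-i-2}\ A\\
\hline
\end{array}
\]

Under $\alpha_j$, in either profile $B$ has $n$ points and $A$ does not, so $B$ wins. Only the last voter could gain, and only by electing a $D$ candidate. Since $j>i$, any ballot he casts approves some candidate $c$ outside $\{D_1,\dots,D_i\}$. This $c$ precedes every $D$ candidate on all the other ballots and in priority, so it beats them all. Hence neither profile is manipulable.

Under $\alpha_i$, the ballot $V$ still elects $B$, because $i\geq2$. If $m<2i$, the other voters approve $D_1$, so $U$ elects $D_1$ and a voter with preferences $V$ gains by casting $U$. If $m\geq2i$, then with $U$ no candidate has $n$ points and $A$ wins with $n-1$, so a voter with preferences $U$ gains by casting $V$. Hence one of the two profiles is manipulable.
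\end{proof}

\begin{theorem}\label{thm:approval}
For $n\geq2$ and $1\leq i<j\leq m-1$: $\alpha_i\xps\alpha_j$.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:aij} with Lemmas~\ref{lem:plurality} and~\ref{lem:approval}.
\end{proof}

\section{The $k$-Borda Family}

We first prove incomparability for $n\geq3$ (Theorem~\ref{thm:borda}), and then turn to two voters (Theorem~\ref{thm:two} and Proposition~\ref{prop:borda}).

Call a candidate \emph{dominated} if some other candidate is above it on every ballot. The rule $\beta_k$ is Pareto efficient, that is, it never elects a dominated candidate: the winner has a positive score, so a candidate dominating it would have a larger one. We also need a bound on what two ballots can give a candidate.

\begin{lemma}\label{lem:pair}
Under $\beta_k$, positions $p$ and $q$ together earn at most $k$ points if $p+q\geq k+2$. They earn at most $k-1$ points if $p+q\geq k+3$ and $p,q\geq2$.
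\end{lemma}
\begin{proof}
The total is $\max(0,\ k+1-p,\ k+1-q,\ 2k+2-p-q)$.
\end{proof}

The \emph{lead} of one candidate over another is the difference of their scores, plus $\frac12$ if the first has priority and minus $\frac12$ otherwise. It is positive exactly when the first beats the second.

Suppose we are given at most $n$ \emph{core} ballots over candidates $x,y,C_1,\dots,C_{m-2}$. To \emph{pad} them is to bring the number of voters up to $n$ by adding the ballots
\[
x\ y\ C_1\dots C_{m-2}\qquad\text{and}\qquad y\ x\ C_1\dots C_{m-2}
\]
alternately, starting with the first. We set $(x,y)=(A,B)$ if the number of added ballots is even, and $(x,y)=(B,A)$ if it is odd.

\begin{lemma}\label{lem:pad}
In a padded profile, under $\beta_k$ with $1\leq k\leq m-1$:
\begin{enumerate}
\item[(a)] the lead of $x$ over $y$ is the difference of their core scores plus $\frac12$;
\item[(b)] each of $x,y$ beats every $C$ candidate whose core score is at most its own;
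\item[(c)] a voter can increase the lead of his first choice over his second by $k-1$, by moving the second to last place, and he cannot increase it by more.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the added ballots and the priority contribute $0+\frac12$ in the even case and $1-\frac12$ in the odd case. For (b), $x$ and $y$ precede the $C$ candidates on the added ballots and in priority. For (c), the first choice already gets the maximum, and the second gets $k-1$.
\end{proof}

\begin{proposition}\label{prop:bij}
For all $n\geq2$: $\beta_i\nps\beta_j$.
\end{proposition}
\begin{proof}
Pad the following core.
\[
\begin{array}{|c|l|}
\hline
\text{Voter 1} & y\ x\ C_{m-2}\dots C_1\\
\hline
\text{Voter 2} & x\ C_1\dots C_{i-1}\ y\ C_i\dots C_{m-2}\\
\hline
\end{array}
\]
For $k\in\{i,j\}$, the core scores of $x$ and $y$ are $2k-1$ and $2k-i$, so $x$ leads $y$ by $i-\frac12$. The $C$ candidates are dominated, so $x$ wins. Every voter who does not rank $x$ first ranks $y$ first and $x$ second.

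Under $\beta_i$, such a voter can cut the lead by at most $i-1$, so nobody can gain.

Under $\beta_j$, voter 1 cuts it by $j-1\geq i$ by moving $x$ to last place, and $y$ then beats $x$. Now $C_t$ is in position $m-t$ for voter 1 and at least $t+1$ for voter 2. By Lemma~\ref{lem:pair} its core score is at most $j$, while that of $y$ is at least $j$. So $y$ wins, and voter 1 gains.
\end{proof}

For the other direction, we make the lead grow with $k$ faster than a voter's ability to cut it.

\begin{lemma}\label{lem:lead}
For $n\geq4$, and for $n=3$ with $m>2i$: $\beta_j\nps\beta_i$.
\end{lemma}
\begin{proof}
Pad the following core.
\[
\begin{array}{|c|l|}
\hline
\text{Voter 1} & x\ y\ C_{m-2}\dots C_1\\
\hline
\text{Voter 2} & y\ C_1\dots C_{m-2}\ x\\
\hline
\text{Voter 3} & C_i\dots C_1\ y\ C_{i+1}\dots C_{m-2}\ x\\
\hline
\end{array}
\]
Let $k\in\{i,j\}$. Voters 1 and 2 put $C_t$ in positions $m+1-t$ and $t+1$, which earn at most $k-1$ points by Lemma~\ref{lem:pair}. They give $2k-1$ points to $y$. Thus $y$ beats every $C$ candidate, whatever ballot voter 3 casts. The core scores of $y$ and $x$ are $3k-i-1$ and $k$, so the lead of $y$ over $x$ is
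\[
(k-1)+(k-i)-\tfrac12 .
\]

Under $\beta_j$ this exceeds $j-1$. Hence $y$ wins, and a voter whose ballot begins $x\,y$ cannot elect $x$. Voter 3 cannot elect a $C$ candidate, and everyone else ranks $y$ first. So nobody can gain.

Under $\beta_i$ the lead is $i-\frac32$. If $i=1$, then $x$ wins, and voter 3 gains by ranking $y$ first, which elects $y$. If $i\geq2$, then $y$ wins. Let voter 1 move $y$ to last place, so that $x$ beats $y$. We check that $x$ also beats each $C_t$, which voter 1 now has in position $m-t$. Voters 2 and 3 give $C_t$ nothing if $t>i$, and $(i-t)+t=i$ points if $t\leq i$.
\begin{itemize}
\item If $m>2i$, voter 1 gives nothing to $C_t$ for $t\leq i$. So every $C_t$ has core score at most $i$, the core score of $x$.
\item If $n\geq4$, the first added voter has $C_t$ in position $t+2$. By Lemma~\ref{lem:pair}, he and voter 1 give $C_t$ at most $i$ points. So the first four voters give at most $2i$ to $C_t$ and exactly $2i$ to $x$, and the rest rank $x$ above $C_t$.
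\end{itemize}
In both cases $x$ wins, and voter 1 gains.
\end{proof}

In the remaining case, we stop the manipulator by giving him more rivals than he has positions worth zero.

\begin{lemma}\label{lem:three}
For $n=3$ with $m\leq2i$: $\beta_j\nps\beta_i$.
\end{lemma}
\begin{proof}
Put $r=m-j$, so that $1\leq r\leq i-1$.
\[
\begin{array}{|c|l|}
\hline
\text{Voter 1} & B\ C_1\ D_1\dots D_{j-2}\ C_2\dots C_r\ A\\
\hline
\text{Voter 2} & C_1\dots C_r\ B\ A\ D_1\dots D_{j-2}\\
\hline
\text{Voter 3} & A\ C_r\dots C_1\ D_1\dots D_{j-2}\ B\\
\hline
\end{array}
\]
Let $k\in\{i,j\}$ and $s=2k-r$. Voters 2 and 3 together give $s$ points to each $C$ candidate, $s-1$ to $A$, and $s-k$ to $B$. Of these candidates, voter 1 adds points only to $B$, which reaches $s$, and to $C_1$, which exceeds $s$. The $D$ candidates are dominated, so $C_1$ wins.

Under $\beta_i$, let voter 1 cast the reverse of voter 3's ballot. This brings $B$ to $s$ and gives nothing to $A$ or the $C$ candidates, which are in positions $j,\dots,m$. So $B$ beats them. A $D$ candidate gets at most $i$ points from voters 1 and 3, by Lemma~\ref{lem:pair}, while $B$ gets $i$. It also follows $B$ on voter 2's ballot and in priority. So $B$ wins, and voter 1 gains.

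Under $\beta_j$, voter 1 could gain only by electing $B$, which has at most $s$ points. Only $r$ positions are worth zero, so he must give a point to one of the $r+1$ candidates $A,C_1,\dots,C_r$, and that candidate beats $B$. Voter 2 has his favourite. Voter 3 could gain only by electing one of $A,C_2,\dots,C_r$. Whatever he casts, $A$ has at most $2j-2$ points, each of $C_2,\dots,C_r$ at most $2j-1$, and $C_1$ at least $2j-1$. So $C_1$ beats them all, and nobody can gain.
\end{proof}

\begin{theorem}\label{thm:borda}
For $n\geq3$ and $1\leq i<j\leq m-1$: $\beta_i\xps\beta_j$.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:bij} with Lemmas~\ref{lem:lead} and~\ref{lem:three}.
\end{proof}

Now let $n=2$. The \emph{option set} $O_k(Q)$ is the set of candidates that a voter can elect under $\beta_k$ when the other voter casts $Q$.

\begin{lemma}\label{lem:options}
For $n=2$ and $1\leq k\leq m-2$: $O_k(Q)$ consists of the top $k$ candidates of $Q$, together with the candidates that have priority over the first choice of $Q$.
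\end{lemma}
\begin{proof}
Let $t$ be the first choice of $Q$; it always has at least $k$ points. A candidate of neither kind has at most $k$ points and loses a tie to $t$, so it cannot win.

For $c$ of either kind, rank $c$ first and the others in the reverse order of $Q$. Then $c$ has at least $k$ points. The two positions of any candidate other than $c$ and $t$ are at least $2$, and sum to at least $m+1\geq k+3$. By Lemma~\ref{lem:pair} it has at most $k-1$ points. If $t\neq c$, then $t$ has exactly $k$ points, and $c$ has either more points or priority. So $c$ wins.
\end{proof}

\begin{theorem}\label{thm:two}
For $n=2$ and $1\leq i<j\leq m-2$: $\beta_j\pss\beta_i$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:options}, $O_i(Q)\subseteq O_j(Q)$ for every $Q$. Suppose $\beta_j$ is not manipulable at $P$. Then each voter likes $\beta_j(P)$ at least as much as all his options under $\beta_j$, and hence as all his options under $\beta_i$. For both voters the latter include $\beta_i(P)$, which is undominated, so $\beta_i(P)=\beta_j(P)$. Thus $\beta_i$ gives each voter his best option, and is not manipulable at $P$. This proves $\beta_j\ps\beta_i$, and Proposition~\ref{prop:bij} gives strictness.
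\end{proof}

It remains to show that the full Borda rule lies outside this hierarchy.

\begin{proposition}\label{prop:borda}
For $n=2$ and $1\leq i\leq m-2$: $\beta_i\xps\beta_{m-1}$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:bij}, it suffices to show $\beta_{m-1}\nps\beta_i$.
\[
\begin{array}{|c|l|}
\hline
\text{Voter 1} & B\ C\ A_1\dots A_{m-2}\\
\hline
\text{Voter 2} & C\ A_1\dots A_{m-2}\ B\\
\hline
\end{array}
\]
The $A$ candidates are dominated. Under $\beta_k$, $B$ has $k$ points and $C$ has $2k-1$, so $B$ wins if $k=1$ and $C$ wins otherwise.

Under $\beta_i$, Lemma~\ref{lem:options} shows that voter 2 can gain by electing $A_1$ if $i=1$, and voter 1 can gain by electing $B$ if $i\geq2$.

Under $\beta_{m-1}$, only voter 1 could gain, and only by electing $B$. But $B$ can have at most $m-1$ points, which is the average score. So $B$ has a highest score only if all candidates are tied, and then $A_1$ wins.
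\end{proof}

\section{Conclusion}

For $n\geq2$, $1\leq i<j\leq m-1$, and lexicographic tie-breaking, we have recovered the full classification of Teplova and Ianovski:
\begin{enumerate}
\item $\alpha_i\xps\alpha_j$ (Theorem~\ref{thm:approval});
\item $\beta_j\pss\beta_i$ if $n=2$ and $j\leq m-2$ (Theorem~\ref{thm:two});
\item $\beta_i\xps\beta_j$ otherwise (Theorem~\ref{thm:borda} and Proposition~\ref{prop:borda}).
\end{enumerate}

The proof also explains the exception. The argument of Theorem~\ref{thm:two} gives $f\ps g$ whenever $g$ is Pareto efficient and every option set under $g$ is contained in the corresponding option set under $f$. This suggests a place to look for hierarchies in other families of rules.

\end{document}
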